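# Quasi-Newton Policy Space Response Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient Policy Space Response Oracles (EPSRO) solve an *unrestricted-restricted* (URR) game at each epoch. A player with $N$ policies learns Boltzmann responses, and a meta-strategy over $k$ opponent policies is updated from the resulting loss vectors. The convergence rate proved for EPSRO is of order $T^{-1/2}$. With this feedback, the best rate we know of with logarithmic dependence on $N$ and $k$ is $O(\sqrt{\log N\log k}/T)$. In this work, we propose Quasi-Newton PSRO (QPSRO), whose deterministic URR solver uses the same feedback and converges at the rate
$$O\big(\log N\,\sqrt{\log k}\;\log^6 T\,/\,T^{3/2}\big).$$
The same bound holds for the weighted average regret of each player, and the exponent $3/2$ is optimal. This exponent was recently attained with general matrix-vector products, which require reading and writing vectors indexed by all $N$ policies. We show that such access is unnecessary. The main ingredient is a warm-started $k\times k$ metric, learned from loss vectors alone, whose total learning cost is logarithmic in both dimensions.

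## 1 Introduction

Policy Space Response Oracles (PSRO) [1] approximate a Nash equilibrium of a large game by growing a small set of policies for each player. Zhou et al. [2] proposed EPSRO, in which each epoch solves a URR game between all $N$ policies of one player and the $k$ restricted policies of the other. They model the reinforcement learning of the unrestricted player as a multiplicative weights update (MWU). Their Theorems 3.9 and 3.10 state an average regret bound and the resulting convergence rate
$$\epsilon_T=\sqrt{\frac{\log[(k+1)k/2]}{2T}}+\sqrt{\frac{\log[(N+1)N/2]}{2T}}.\tag{1}$$

Two routes to a faster solver are known, and each has a limitation. Smoothing [3] and optimistic MWU [4, 5] work with the feedback of EPSRO, but they are **limited to the rate $1/T$**. Karmarkar, O'Carroll and Sidford [6, 7] reach $\tilde O(T^{-3/2})$, but they **need explicit access to the unrestricted policy space**. Their algorithm reads the payoff of each of the $N$ policies, stores a model of the $N\times k$ payoff table, and queries vectors computed from this model. PSRO is meant for games in which the $N$ policies cannot be listed.

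We show that the faster rate can be obtained with the weaker feedback. The key observation is that a solver does not need the payoff table. It only needs to know, within constant factors, the curvature of a regularized problem in $k$ variables. This curvature is a known diagonal matrix plus a covariance matrix with bounded entries, and it can be learned from differences of loss vectors.

Our outer loop is the prox multi-point method of [7], and our rank-one metric updates follow Dunagan and Harvey [8] and Vladu [9]. Two further components are needed. The first is a warm-start rule that charges the re-learning of the metric to the probability mass that has moved, rather than to the dimension (Lemma 3.3). The second is a step-size search that keeps this mass small on the unrestricted side, even though the response is never observed (Lemmas 3.4 and 3.6). Together they replace (1) by the rate in the abstract (Theorems 3.7 and 3.8).

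## 2 Preliminaries

**URR games.** The unrestricted player chooses a mixture $\pi$ of the rows of $U\in[0,1]^{N\times k}$. The restricted player chooses a meta-strategy $\sigma$ in the simplex $\Delta_k$ and loses $\pi^\top U\sigma$. We assume $N\ge k\ge2$; all upper bounds also hold when $U$ has fewer than $N$ rows. The quality of a pair is measured by
$$\mathrm{NashConv}(\pi,\sigma)=\max_i\,(U\sigma)_i-\min_j\,(U^\top\pi)_j\ \ge 0 .$$

The restricted set is fixed while one URR game is solved, as in the convergence theorem of [2]. The regret theorem of [2] is phrased across epochs, but no such bound against the final set can hold for arbitrary admissions. If all earlier policies lose $1$ and a policy with loss $0$ is admitted in the last iteration, the regret is at least $T-1$.

**Notation.** Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants. Products, powers and exponentials of vectors are taken entrywise. For positive vectors, $q\approx_c q'$ means $q'/c\le q\le cq'$. We write $\|d\|_B^2=d^\top Bd$, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

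## 3 QPSRO: Quasi-Newton PSRO

QPSRO keeps the epochs of EPSRO and replaces its URR solver. We first specify the feedback (Section 3.1), then construct the solver (Section 3.2), and finally state its guarantees (Section 3.3).

### 3.1 Modeling the Feedback in URR Games

**Definition 3.1** (*Boltzmann Response*). For $w\in\mathbb R^k_{\ge0}$, let
$$\pi(w)\propto\exp(Uw),\qquad l(w)=U^\top\pi(w)\in[0,1]^k .$$
In one *iteration*, the solver chooses $w$ and observes the loss vector $l(w)$. It has no other access to $U$. It outputs a meta-strategy and a mixture of the responses it has requested.

Thus $\pi(w)$ is the entropy-regularized best response to the meta-strategy $w/\|w\|_1$ at inverse temperature $\|w\|_1$. The MWU learner in the analysis of [2] plays $\pi(w)$, with $w$ a multiple of the sum of the past meta-strategies. Note that $l=\nabla\Phi$ for the convex function $\Phi(w)=\log\sum_i\exp((Uw)_i)$.

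We count every evaluation of $l$ as an iteration, including those made in searches and inner loops. Loss vectors are exact, and explicitly given convex programs in $k$ variables are solved exactly.

### 3.2 Solving URR Games

Let $\rho=\log N/\log k\ge1$, and fix an accuracy $0<\epsilon\le\rho^{-1/2}$. Larger values of $\epsilon$ are treated in the proof of Theorem 3.7. Set
$$\delta=(\epsilon/\rho)^{1/3},\qquad M=1/\delta .$$
Let $n$ be the least power of two with $n\ge100\,pM^2\log k$, where $p=1+\log_2n$, and set $\zeta=n^{-6}$. Then
$$\rho\delta^2\le1,\qquad M\ge1,\qquad n\ge64M^2,\qquad p\ge11 .$$

**Proximal steps.** Fix a *center* $(w_c,\sigma_c)$ with $\sigma_c>0$, and write $\pi_c=\pi(w_c)$. For a step size $\eta\in(0,M]$ and $x\in\Delta_k$, define
$$\pi[\eta,x]=\pi(w_c+\eta x),\qquad \sigma[\eta,x]\propto\sigma_c\exp\!\big(-\tfrac\eta\rho\, l(w_c+\eta x)\big),$$
$$v(\eta,x)=\tfrac1\rho\mathrm{KL}(\pi[\eta,x]\,\|\,\pi_c)+\mathrm{KL}(\sigma[\eta,x]\,\|\,\sigma_c).$$
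The exact proximal step is the minimizer $x_\eta$ over $\Delta_k$ of
$$P_\eta(x)=\tfrac1\rho\Phi(w_c+\eta x)+\mathrm{KL}(x\|\sigma_c).$$
Its optimality condition is $x_\eta=\sigma[\eta,x_\eta]$. Algorithm 1 takes approximate proximal steps. Following [7], each center averages several earlier iterates, here those indexed by
$$I_t=\{t-2^i:\ 0\le i<p,\ 2^i\text{ divides }t\}.$$

> **Algorithm 1: Quasi-Newton URR Solver**
>
> Set $w_0=0$ and $\pi_0=\pi(0)$, and let $\sigma_0$ be uniform. For $t=1,\dots,n$:
>
> 1. Set $w_c=\frac1{|I_t|}\sum_{s\in I_t}w_s$ and $\sigma_c\propto\prod_{s\in I_t}\sigma_s^{1/|I_t|}$.
> 2. Compute $(\eta_t,x_t)$ by the step search (Algorithm 3 in Appendix A).
> 3. Set $w_t=w_c+\eta_tx_t$, $\pi_t=\pi(w_t)$, $\sigma_t=\sigma[\eta_t,x_t]$ and $\lambda_t=|I_t|\,\eta_t$.
>
> Output the averages $\bar\pi,\bar\sigma$ of the $\pi_t,\sigma_t$ with weights $\lambda_t$.

**Warm-starting the metric.** The step search minimizes $P_\eta$ for several values of $\eta$. It does so near the *forecasts*
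$$\hat\pi_\eta=\pi(w_c+\eta\sigma_c),\qquad\hat\sigma_\eta\propto\sigma_c\exp\!\big(-\tfrac\eta\rho\, l(w_c)\big),$$
namely on the set
$$X_\eta=\{x\in\Delta_k:\ x\le8\hat\sigma_\eta,\ \|x-\sigma_c\|_1\le\delta\}.$$
The solver knows $\hat\sigma_\eta$, but not $\hat\pi_\eta$. Solving each problem from scratch would be too costly, so we carry a metric from one problem to the next. Fix the absolute constants $A=4e^{10}$, $G=12A$ and $\Gamma=10G$.

**Definition 3.2** (*Lazy Copy and Drift*). The *lazy copy* of a sequence of positive probability vectors $q^1,q^2,\dots$ starts at $b^1=q^1$. It keeps $b^u_j=b^{u-1}_j$ if $b^{u-1}_j\approx_Aq^u_j$. Otherwise it *refreshes* coordinate $j$ by setting $b^u_j=q^u_j$. The *drift* of the sequence is the sum of $\max\{b^{u-1}_j,b^u_j\}$ over all refreshes.

The *scale* of a step size $\eta$ is $\lfloor\log_2\eta\rfloor$. Each scale has its own vector $b$ and positive definite matrix $B$, which persist throughout Algorithm 1.

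> **Algorithm 2: Warm-Started Proximal Step** (input $\eta$, with $X_\eta\ne\emptyset$)
>
> 1. Update $b$ as the lazy copy of the forecasts $\hat\sigma_\eta$ of the calls at this scale, and let $D=\mathrm{diag}(1/b)$. At the first such call, set $B=D$. At later calls, for each refreshed $j$, zero row and column $j$ of $B$ and then set $B_{jj}=1/b_j$.
> 2. Let $h(x)=\frac1\rho\Phi(w_c+\eta x)+\frac1{16A}\|x\|_D^2$. Let $\psi(x)=\mathrm{KL}(x\|\sigma_c)-\frac1{16A}\|x\|_D^2$ on $X_\eta$, and $\psi=+\infty$ elsewhere. Take $x\in\arg\min\psi$ and $r=\nabla h(x)$.
> 3. While $\|r\|_{D^{-1}}>n^{-7}G^{-2}$, compute
> $$x'=\arg\min_y\Big\{\langle\nabla h(x),y\rangle+\tfrac\Gamma2\|y-x\|_B^2+\psi(y)\Big\},\quad d=x'-x,\quad g=\nabla h(x')-\nabla h(x),$$
> and apply the first case that holds:
>    - (*Increase*) If $g^\top B^{-1}g>\Gamma d^\top g$, set $B\leftarrow B+gg^\top/(g^\top B^{-1}g)$.
>    - (*Decrease*) If $d^\top Bd>\Gamma d^\top g$, set $B^{-1}\leftarrow B^{-1}+dd^\top/(d^\top Bd)$.
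>    - (*Move*) Otherwise, set $x\leftarrow x'$ and $r\leftarrow g-\Gamma Bd$.
> 4. Return $x$.

Each evaluation of $\nabla h$ costs one iteration.

**Lemma 3.3** (*Cost of the Warm Start*; see Appendix B.2). Every call of Algorithm 2 terminates. It returns a point of $X_\eta$ within $\ell_1$-distance $n^{-7}$ of the minimizer of $P_\eta$ on $X_\eta$. Suppose that $J$ calls are made at one scale, and let $\Theta$ be the sum of the drifts of their forecasts $\hat\pi_\eta$ and $\hat\sigma_\eta$. Then these calls make
$$Q=O\big(M^2(1+\Theta)/\rho\big)$$
increases and decreases, and use $O\big(Q+J\log(n(Q+1))\big)$ iterations in total.

The step search finds a step that either is long or moves the strategies by a definite amount.

**Lemma 3.4** (*Step Search*; see Appendix B.3). Algorithm 3 makes $O(p^2)$ calls of Algorithm 2 and uses $O(p^3)$ other iterations. Its output $(\eta,x)$ satisfies $\|x-\sigma[\eta,x]\|_1\le\zeta$ and $v(\eta,x)\le\delta^2$. Moreover, $\eta\ge M/2$ or $v(\eta,x)\ge\delta^2/8$.

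To account for the movement, define
$$E_\pi=\sum_{t=1}^n\sum_{s\in I_t}\mathrm{KL}(\pi_t\|\pi_s),\qquad E_\sigma=\sum_{t=1}^n\sum_{s\in I_t}\mathrm{KL}(\sigma_t\|\sigma_s),\qquad\Lambda=\sum_{t=1}^n\lambda_t .$$
The weighted regrets of the two players are
$$R_\pi=\max_{\pi}\sum_t\lambda_t(\pi-\pi_t)^\top U\sigma_t,\qquad R_\sigma=\max_{\sigma}\sum_t\lambda_t\,\pi_t^\top U(\sigma_t-\sigma).$$

**Lemma 3.5** (*Bounded Movement*; see Appendix B.4). Algorithm 1 satisfies
$$R_\pi,\,R_\sigma\le2p\log N,\qquad E_\pi/\rho+E_\sigma\le3p\log k,\qquad\Lambda\ge25p\log N/\epsilon .$$

Bounded movement gives bounded drift. This includes the calls whose results the search rejects.

**Lemma 3.6** (*Bounded Drift*; see Appendix B.5). If Algorithm 1 makes $J$ calls of Algorithm 2 at one scale, then $\Theta=O\big(\rho\,(p^2\log k+J\delta^2)\big)$ for that scale.

### 3.3 Regret Bound and Convergence Rate

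**Theorem 3.7** (*Regret Bound of QPSRO*; see Appendix B.6). Let $0<\epsilon<1$ and
$$W=(\log N)^{2/3}(\log k)^{1/3}\epsilon^{-2/3}.$$
A deterministic solver uses $O(W\log^4(W+2))$ iterations and produces pairs $(\pi_t,\sigma_t)$ and weights $\lambda_t>0$ such that
$$R_\pi/\Lambda\le\epsilon/2\qquad\text{and}\qquad R_\sigma/\Lambda\le\epsilon/2 .$$

**Theorem 3.8** (*Convergence Rate of QPSRO*; see Appendix B.7). For every $T\ge2$, a deterministic solver uses at most $T$ iterations and outputs $(\bar\pi,\bar\sigma)$ with
$$\mathrm{NashConv}(\bar\pi,\bar\sigma)=O\!\left(\frac{\log N\,\sqrt{\log k}\;\log^6T}{T^{3/2}}\right).$$

Up to the factor $\log^6T$, this is smaller than the rate $\sqrt{\log N\log k}/T$ by a factor $\sqrt{T/\log N}$. For $T\le\log N$, that rate is itself no better than the $\sqrt{\log k/T}$ of MWU against best responses [10].

The value of the URR game cannot increase when the restricted set grows. Hence the exploitability of the meta-strategies of QPSRO is non-increasing over epochs, up to the error in Theorem 3.8. Finally, the lower bound of Kornowski and Shamir [11] shows that the exponent cannot be improved.

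**Proposition 3.9** (*Optimality of the Exponent*; see Appendix B.8). For every large $T$ there are $N,k\le\mathrm{poly}(T)$ such that every deterministic solver using $T$ iterations has $\mathrm{NashConv}\ge T^{-3/2}/\mathrm{polylog}(T)$ on some URR game of that size.

## 4 Related Work

Games with one restricted player were used by Zinkevich, Bowling and Burch [12]. They were brought to PSRO by EPSRO [2] and Anytime PSRO [13]. Online Double Oracle [14] and Virtual Double Oracle [15] study regret across expansions of the policy set, which is complementary to the rate at which one URR game is solved.

With Boltzmann responses, smoothing and optimistic MWU give the rate $O(\sqrt{\log N\log k}/T)$ [3, 4, 5]. Tsuchiya [5] shows that this is optimal for the unweighted average regret of deterministic dynamics, when $T\ge\log_2N$ and $\log N\le k^\alpha$ for a constant $\alpha<1$. Theorem 3.7 therefore cannot hold with equal weights on all iterations. Cutting-plane methods [16] and accelerated quasi-Newton methods [17] are eventually faster than $1/T$, but their guarantees improve on it only after about $k$ iterations.

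The closest work is that of Karmarkar, O'Carroll and Sidford, who solve matrix games with $\tilde O(\epsilon^{-8/9})$ [6] and then $\tilde O(\epsilon^{-2/3})$ [7] matrix-vector products. Lower bounds in that model appear in [11] and, for randomized algorithms, in [18]. We take four ideas from [6, 7]: multi-point regularization, the rule that a step must be long or move far, a cautious search for such a step, and the amortization of progress against learning. Their inner solver learns the payoff table and cannot be run under Definition 3.1. Conversely, one of our iterations costs two matrix-vector products, so Theorem 3.7 implies their $\tilde O(\epsilon^{-2/3})$ bound for zero-sum games.

The alternative between a rank-one update and a reduction of the residual, and the determinant potential used to analyze it, come from Dunagan and Harvey [8]. Vladu [9] extended them to slowly changing Hessians, with a number of gradient queries that grows with the dimension. Our coordinate resets and drift bound remove this growth for URR games. Lazy multiplicative updates go back to Karmarkar [19], and the dyadic argument in Lemma 3.6 is the classical one of Rademacher and Menshov.

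## 5 Conclusions

We have shown that Boltzmann responses and $k$-dimensional loss vectors suffice to solve URR games at the rate $T^{-3/2}$ up to logarithmic factors, and that this exponent is optimal. The result concerns the number of iterations. Its constants are large, it assumes exact loss vectors, and we report no experiments. Extending it to sampled returns, and to games in which neither policy space can be listed, remains open.

## Appendix A: Algorithms

The search must measure how far a response has moved without seeing it. Fix $x\in\Delta_k$ and let $\phi(s)=\Phi(w_c+sx)$. One iteration gives $\phi'(s)=\langle l(w_c+sx),x\rangle$. Also $0\le\phi''\le1/4$, because $\phi''$ is the variance of a variable in $[0,1]$. We have
$$K:=\mathrm{KL}(\pi[\eta,x]\|\pi_c)=\eta\phi'(\eta)-\phi(\eta)+\phi(0)=\int_0^\eta s\,\phi''(s)\,ds .$$
With $s_i=2^{-i}\eta$, define
$$\hat K(\eta,x)=\sum_{i=0}^{p-1}s_i\big(\phi'(s_i)-\phi'(s_{i+1})\big)+s_p^2/8 .$$
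This costs $p+1$ iterations. On $[s_{i+1},s_i]$ we have $s\le s_i\le2s$, and $s_p\le2^{-p}M\le\delta$. Therefore
$$K\le\hat K(\eta,x)\le2K+\delta^2/8.\tag{2}$$

> **Algorithm 3: Step Search** (input $w_c,\sigma_c$)
>
> Query $l(w_c)$. Set $\eta_-=\delta/4$, $x_-=\sigma_c$ and $\eta_+=M$. While $\eta_+-\eta_->\zeta$:
>
> 1. Let $\eta'=\min\{2\eta_-,(\eta_-+\eta_+)/2\}$.
> 2. (*Screen*) If $\hat K(\eta',\sigma_c)>15$ or $\mathrm{KL}(\hat\sigma_{\eta'}\|\sigma_c)>15$, set $\eta_+=\eta'$ and start the next pass.
> 3. Let $\eta=\eta_-+(\eta'-\eta_-)/p$. If $X_\eta=\emptyset$, set $\eta_+=\eta$ and start the next pass. Otherwise, obtain $x$ from Algorithm 2.
> 4. (*Test*) If $\|x-\sigma[\eta,x]\|_1\le\zeta$ and $\hat K(\eta,x)/\rho+\mathrm{KL}(\sigma[\eta,x]\|\sigma_c)\le\delta^2$, set $(\eta_-,x_-)=(\eta,x)$. Otherwise, set $\eta_+=\eta$.
>
> Return $(\eta_-,x_-)$.

## Appendix B: Proofs

### B.1 Elementary Facts

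**(F1)** For probability vectors $q,q'$,
$$\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q'),\qquad\|\sqrt q-\sqrt{q'}\|_2^2\le\mathrm{KL}(q\|q').$$
If $a$ has entries in $[0,1]$, then $|\langle a,q-q'\rangle|\le\frac12\|q-q'\|_1$.

**(F2)** Let $q_y\propto qe^y$. If $\|y-y'\|_\infty\le c$, then $q_y\approx_{e^{2c}}q_{y'}$ and
$$\|q_y-q_{y'}\|_1\le c,\qquad|\mathrm{KL}(q_y\|q)-\mathrm{KL}(q_{y'}\|q)|\le c\max\{\|y\|_\infty,\|y'\|_\infty\}.$$
Indeed, the derivatives of $q_y$ and of $\mathrm{KL}(q_y\|q)$ in a direction $z$ are $q_y\,(z-\mathbb E_{q_y}z)$ and $\mathrm{Cov}_{q_y}(y,z)$.

**(F3)** For a positive vector $\mu$ indexed by the rows of $U$, define a positive semidefinite matrix $C(\mu)$ by
$$d^\top C(\mu)d=\min_{c\in\mathbb R}\sum_i\mu_i\big((Ud)_i-c\big)^2 .$$
It is monotone and positively homogeneous in $\mu$, and $\nabla^2\Phi(w)=C(\pi(w))$. When $d$ is a coordinate vector, the optimal $c$ lies in $[0,1]$. Hence $C(\mu)_{jj}\le\|\mu\|_1$, and $C(\mu')_{jj}-C(\mu)_{jj}\le\|\mu'-\mu\|_1$ whenever $\mu'\ge\mu$.

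**(F4)** Let $\eta\le M$. If $\|x-\sigma_c\|_1\le\delta$, then $\pi[\eta,x]\approx_e\hat\pi_\eta$. If $v(\eta,x)\le\delta^2$, then $\sigma[\eta,x]\approx_{e^2}\hat\sigma_\eta$. Both claims follow from (F1) and (F2). In the first, the exponents differ by at most $M\delta/2=1/2$. In the second, they differ by at most
$$\frac M{2\rho}\|\pi[\eta,x]-\pi_c\|_1\le\frac M{2\rho}\sqrt{2\rho}\,\delta\le1 .$$

### B.2 A Proof of Lemma 3.3

Fix a scale $m$, and put $\kappa=4^m/\rho\le M^2/\rho$. Let $\mu$ be the lazy copy of the forecasts $\hat\pi_\eta$ of the calls at this scale. It is used only in the analysis. A lazy copy is within a factor $A$ of a probability vector, so $\|b\|_1,\|\mu\|_1\le A$. Define
$$H=D+\kappa C(\mu).$$
By (F3), $\mathrm{tr}(D^{-1}\kappa C(\mu))\le A^2M^2$. Thus $D\preceq H\preceq\beta D$ with $\beta=1+A^2M^2$.

On $X_\eta$ we have $x_j\le8Ab_j$, so $\psi$ is convex. Also $h+\psi=P_\eta$ on $X_\eta$, and
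$$\nabla^2h(x)=\frac{\eta^2}\rho\, C(\pi[\eta,x])+\frac D{8A}.$$
Here $\kappa\le\eta^2/\rho<4\kappa$, and $\pi[\eta,x]\approx_{eA}\mu$ by (F4). Hence $H/G\preceq\nabla^2h\preceq GH$ on $X_\eta$. In every pass, $g=\bar Hd$ for an average $\bar H$ of such Hessians. Consequently
$$g^\top H^{-1}g\le G\,d^\top g,\qquad d^\top Hd\le G\,d^\top g.\tag{3}$$

*Step 1: each increase or decrease lowers a potential.* Let
$$S(B,H)=\log\det\tfrac{B+H}2-\tfrac12\log\det B-\tfrac12\log\det H .$$
Concavity of $\log\det$ gives $S\ge0$. The identity $B^{-1}+H^{-1}=B^{-1}(B+H)H^{-1}$ gives $S(B,H)=S(B^{-1},H^{-1})$.

An increase doubles $\det B$. By (3), it multiplies $\det(B+H)$ by
$$1+\frac{g^\top(B+H)^{-1}g}{g^\top B^{-1}g}\le1+\frac G\Gamma=1.1 .$$
So $S$ falls by at least $\frac12\log2-0.1>1/5$. The same argument applies to a decrease, with $(B^{-1},H^{-1},d)$ in place of $(B,H,g)$.

*Step 2: the potential rises little between calls.* At the first call, $B=D$ and $b,\mu$ are probability vectors. So $S\le\mathrm{tr}(D^{-1}\kappa C(\mu))\le\kappa$.

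At a later call, first change $\mu$ to its new value $\mu'$, keeping $b$ and $B$. If $D\preceq H_1\preceq H_2$, then both $\log\det(B+H_2)-\log\det(B+H_1)$ and $\log\det H_2-\log\det H_1$ lie in $[0,\mathrm{tr}(D^{-1}(H_2-H_1))]$. Hence $|S(B,H_2)-S(B,H_1)|$ is at most this trace. We pass from $\mu$ to $\mu'$ through their entrywise maximum. By (F3), $S$ rises by at most $\kappa A\|\mu'-\mu\|_1$.

Next, refresh the coordinates of $b$ one at a time. For a coordinate $j$ and a positive definite matrix $Y$, let $Y_-$ be $Y$ without row and column $j$, and let
$$s(Y)=\det Y/\det Y_-=\min\{y^\top Yy:\ y_j=1\}.$$
Then
$$S(B,H)=S(B_-,H_-)+\log\frac{s(B+H)}{2\sqrt{s(B)s(H)}}.$$
Refreshing $j$ leaves the first term unchanged. Before the refresh, the second term is nonnegative, since $s(B+H)\ge s(B)+s(H)$. After it,
$$s(B)=1/b_j,\qquad s(H)\ge1/b_j,\qquad s(B+H)\le B_{jj}+H_{jj}\le2/b_j+\kappa A .$$
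Thus $S$ rises by at most $\kappa Ab_j$, where $b_j$ is the new value.

The initial value and all rises of $S$ total at most $\kappa(1+A\Theta)$. By Step 1, $Q\le5\kappa(1+A\Theta)$.

*Step 3: the metric stays polynomially conditioned.* In an increase, (3) gives $g^\top B^{-1}g\ge g^\top H^{-1}g$. So the matrix added to $B$ is at most $H\preceq\beta D$. Likewise, the matrix added to $B^{-1}$ in a decrease is at most $H^{-1}\preceq D^{-1}$. A refresh keeps a principal submatrix of $B$ and makes the remaining entries equal to those of $D$. By induction, at all times
$$D/(1+Q)\preceq B\preceq(1+\beta Q)D.\tag{4}$$

*Step 4: each move contracts the residual.* The invariant $r\in\partial(h+\psi)(x)$ holds initially, because $0\in\partial\psi(x)$. A move preserves it, because $-\nabla h(x)-\Gamma Bd\in\partial\psi(x')$. Monotonicity of $\partial\psi$ gives $\Gamma\|d\|_B^2\le-\langle r,d\rangle$, and so $\Gamma\|d\|_B\le\|r\|_{B^{-1}}$. In a move, the conditions for an increase and for a decrease both fail. Therefore
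$$\|g-\Gamma Bd\|_{B^{-1}}^2=g^\top B^{-1}g-2\Gamma d^\top g+\Gamma^2\|d\|_B^2\le(\Gamma^2-1)\|d\|_B^2\le(1-\Gamma^{-2})\|r\|_{B^{-1}}^2 .$$
An increase does not raise $\|r\|^2_{B^{-1}}$. By Cauchy–Schwarz, a decrease at most doubles it.

The entries of the initial residual lie in $[0,M+1]$. By (4), $\|r\|^2_{B^{-1}}$ starts at no more than $(1+Q)A(M+1)^2$. It is at least $n^{-14}G^{-4}/(1+\beta Q)$ as long as the loop continues. A call with $Q'$ increases and decreases therefore makes $O(Q'+\log(n(Q+1)))$ moves. This proves termination and the iteration bound.

Finally, let $x^*$ minimize $h+\psi$. Since $\nabla^2h\succeq D/G$, we have $\|x-x^*\|_D\le G\|r\|_{D^{-1}}$. At termination,
$$\|x-x^*\|_1\le\sqrt A\,\|x-x^*\|_D\le n^{-7}.\qquad\blacksquare$$

### B.3 A Proof of Lemma 3.4

*Number of passes.* A pass that changes $\eta_+$ at least halves the width $\eta_+-\eta_-$. Any other pass multiplies $\eta_-$ by $1+1/p$ or multiplies the width by $1-1/(2p)$. Hence there are $O(p\log n)=O(p^2)$ passes. Each uses $O(p)$ iterations outside Algorithm 2.

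*Continuity.* Take $(\eta_1,x_1)$ and $(\eta_2,x_2)$ in $(0,M]\times\Delta_k$, and put $\gamma=|\eta_1-\eta_2|+\|x_1-x_2\|_1$. The exponents $\eta Ux$ differ by at most $M\gamma$ in the sup norm. By (F2), so do the loss vectors. The exponents in the definition of $\sigma[\eta,x]$ then differ by at most $2M^2\gamma$. All these exponents have norm at most $M$, so (F2) gives
$$\|\sigma[\eta_1,x_1]-\sigma[\eta_2,x_2]\|_1\le2M^2\gamma,\qquad|v(\eta_1,x_1)-v(\eta_2,x_2)|\le3M^3\gamma.\tag{5}$$
Similarly, $\|\nabla P_{\eta_1}(x)-\nabla P_{\eta_2}(x)\|_\infty\le2M|\eta_1-\eta_2|$. Since $P_\eta$ is $1$-strongly convex in $\ell_1$ on $\Delta_k$,
$$\|x_{\eta_1}-x_{\eta_2}\|_1\le2M|\eta_1-\eta_2|.\tag{6}$$

*Steps that move little are never rejected.* Suppose $v(\eta,x_\eta)\le\delta^2/4$. Then $\|x_\eta-\sigma_c\|_1\le\delta$ by (F1), and $x_\eta\in X_\eta$ by (F4).

Let $(q,q',\hat q)$ be either $(\pi_c,\pi[\eta,x_\eta],\hat\pi_\eta)$ or $(\sigma_c,x_\eta,\hat\sigma_\eta)$. In both cases $\hat q\le e^2q'$ and $\mathrm{KL}(q'\|q)\le\rho\delta^2/4\le1/4$. Using $y\log(1/y)\le1/e$, we obtain
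$$\mathrm{KL}(\hat q\|q)\le2+e^2\sum_jq'_j\max\Big\{0,\log\frac{q'_j}{q_j}\Big\}\le2+e^2\Big(\frac14+\frac1e\Big)<7 .$$
By (2), such a step size passes the screen.

If Algorithm 2 is called at such a step size, it returns $x$ with $\|x-x_\eta\|_1\le n^{-7}$. By (5),
$$\|x-\sigma[\eta,x]\|_1\le3M^2n^{-7}\le\zeta,\qquad v(\eta,x)\le\delta^2/4+3M^3n^{-7}\le3\delta^2/8 .$$
By (2), the test is passed.

The search thus maintains
$$\eta_+=M\quad\text{or}\quad v(\eta_+,x_{\eta_+})>\delta^2/4.\tag{7}$$
Applying (F2) with $y'=0$ gives $v(\eta,x)\le2\eta^2$, which covers the initial pair $(\eta_-,x_-)$. Together with the test and (2), this shows that the search also maintains
$$\|x_--\sigma_c\|_1\le\delta,\qquad v(\eta_-,x_-)\le\delta^2.\tag{8}$$

*The output.* By (7) and $v(\eta,x)\le2\eta^2$, we always have $\eta_+>\delta/3$. So the loop cannot end while $\eta_-=\delta/4$, and the output has passed the test. If $\eta_+=M$ at the end, then $\eta_-\ge M-\zeta\ge M/2$.

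Otherwise, write $\eta=\eta_-$, $x=x_-$, $\sigma'=\sigma[\eta,x]$ and $z=l(w_c+\eta x)-l(w_c+\eta x_\eta)$. Convexity of $\Phi$ gives $\langle z,x-x_\eta\rangle\ge0$. By (F1),
$$\|\sigma'-x_\eta\|_1^2\le\langle\log\sigma'-\log x_\eta,\sigma'-x_\eta\rangle=-\tfrac\eta\rho\langle z,\sigma'-x_\eta\rangle\le\tfrac\eta\rho\langle z,x-\sigma'\rangle\le M\zeta .$$
Hence $\|x-x_\eta\|_1\le2\sqrt{M\zeta}$. Combining (5), (6) and (7),
$$v(\eta,x)\ge\frac{\delta^2}4-3M^3\big(\zeta+2M\zeta+2\sqrt{M\zeta}\big)\ge\frac{\delta^2}4-\frac{15M^4}{n^3}\ge\frac{\delta^2}8.\qquad\blacksquare$$

### B.4 A Proof of Lemma 3.5

Up to multiples of the all-ones vector,
$$\sum_{s\in I_t}(\log\pi_t-\log\pi_s)=\lambda_tUx_t,\qquad\sum_{s\in I_t}(\log\sigma_t-\log\sigma_s)=-\frac{\lambda_t}\rho U^\top\pi_t .$$
Take inner products with $\pi-\pi_t$ and $\sigma-\sigma_t$, respectively, and use the identity
$$\langle q-q_t,\log q_t-\log q_s\rangle=\mathrm{KL}(q\|q_s)-\mathrm{KL}(q\|q_t)-\mathrm{KL}(q_t\|q_s).$$
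For each $i<p$, the pairs $(t-2^i,t)$ with $2^i$ dividing $t$ form a chain from $0$ to $n$. The first two terms telescope along each chain. By Lemma 3.4, replacing $x_t$ by $\sigma_t$ costs at most $\zeta\Lambda\le\zeta npM\le p\log N$ in total. Since $\pi_0$ and $\sigma_0$ are uniform,
$$R_\pi\le2p\log N-E_\pi,\qquad R_\sigma\le p\log N-\rho E_\sigma .$$
Moreover,
$$R_\pi+R_\sigma=\Lambda\cdot\mathrm{NashConv}(\bar\pi,\bar\sigma)\ge0.\tag{9}$$
This gives $E_\pi/\rho+E_\sigma\le3p\log k$.

At step $t$, both $\pi_c$ and $\sigma_c$ are normalized geometric means, and their normalizing sums are at most $1$. Hence
$$v(\eta_t,x_t)\le\sum_{s\in I_t}\big(\mathrm{KL}(\pi_t\|\pi_s)/\rho+\mathrm{KL}(\sigma_t\|\sigma_s)\big).$$
By Lemma 3.4, at most $24pM^2\log k\le n/2$ steps have $\eta_t<M/2$. Therefore
$$\Lambda\ge nM/4\ge25pM^3\log k=25p\log N/\epsilon.\qquad\blacksquare$$

### B.5 A Proof of Lemma 3.6

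We treat the two players together. Consider a call of Algorithm 2, and let $\eta_-,x_-,\eta',\eta$ be the current values in Algorithm 3. Let
$$(q,q',\xi,\alpha)=\big(\pi_c,\ \pi[\eta_-,x_-],\ U\sigma_c,\ \rho\delta^2\big)\quad\text{or}\quad\big(\sigma_c,\ \sigma[\eta_-,x_-],\ -l(w_c)/\rho,\ \delta^2\big).$$
In both cases, the forecast at step size $s$ is $\hat q_s\propto qe^{s\xi}$. By (8), (F4), the screen and (2),
$$q'\approx_{e^2}\hat q_{\eta_-},\qquad\mathrm{KL}(q'\|q)\le\alpha,\qquad\mathrm{KL}(\hat q_{\eta'}\|q)\le15 .$$

*Step 1: the forecast is comparable to the center outside a set of small mass.* Let $\phi(s)=\log\sum_jq_je^{s\xi_j}$. Shift $\xi$ by a constant so that $\phi(\eta_-)=0$; this does not change the forecasts. The function $K(s)=\mathrm{KL}(\hat q_s\|q)=s\phi'(s)-\phi(s)$ is nondecreasing for $s\ge0$, and $(\phi(s)/s)'=K(s)/s^2$. Integrating gives
$$0\le\phi(s)\le15\,(s/\eta_--1)\qquad\text{for }\eta_-\le s\le\eta' .$$
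Since $\eta'\le2\eta_-$, we get $\phi(\eta')\le15$ and $0\le\phi(\eta)\le15/p$.

Let $Z=\{j:|\log(q'_j/q_j)|>1\}$. On $Z$ we have $(\sqrt{q_j}-\sqrt{q'_j})^2\ge\max\{q_j,q'_j\}/7$. By (F1), $q(Z)$ and $q'(Z)$ are both at most $7\alpha$.

Outside $Z$ we have $|\eta_-\xi_j|\le3$. Since $p\ge11$, it follows that
$$|\log(\hat q_{\eta,j}/q_j)|\le3(1+1/p)+15/p\le5 .$$
On $Z$, we use $\eta=(1-1/p)\eta_-+\eta'/p$ and Hölder's inequality:
$$\hat q_\eta(Z)\le\sum_{j\in Z}q_je^{\eta\xi_j}\le\hat q_{\eta_-}(Z)^{1-1/p}\,e^{\phi(\eta')/p}\le(7e^2\alpha)^{1-1/p}e^{15/p}=O(\alpha).$$
The last step uses $\alpha\ge\delta^2\ge2^{-p}$.

Let $\nu$ equal $q$ outside $Z$ and $\hat q_\eta$ on $Z$. Then $\|\sqrt\nu-\sqrt q\|_2^2\le q(Z)+\hat q_\eta(Z)=O(\alpha)$. Suppose the call occurs in step $t$ of Algorithm 1, and write $q_t$ for $\pi_t$ or $\sigma_t$ as appropriate. Lemma 3.4 gives $\mathrm{KL}(q_t\|q)\le\alpha$. Hence
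$$\nu\approx_{e^5}\hat q_\eta,\qquad\|\sqrt\nu-\sqrt{q_t}\|_2^2=O(\alpha).\tag{10}$$

*Step 2: charging the refreshes.* Number the calls at the given scale by $u=1,\dots,J$. Let $\nu^u$ be their vectors from (10), and let $t(u)$ be their steps. Suppose coordinate $j$ is refreshed at call $u$ and was last set at call $u'$. The two forecasts differ in this coordinate by a factor greater than $A=4e^{10}$. So $\nu^u_j$ and $\nu^{u'}_j$ differ by a factor greater than $4$. The refresh therefore contributes at most
$$e^5\max\{\nu^u_j,\nu^{u'}_j\}\le4e^5\Big(\sqrt{\nu^u_j}-\sqrt{\nu^{u'}_j}\Big)^2$$
to the drift. Each pair $(u,j)$ appears in at most two such terms. By (10), the drift is at most
$$O(J\alpha)+12e^5\sum_{\text{refreshes}}\Big(\sqrt{q_{t(u),j}}-\sqrt{q_{t(u'),j}}\Big)^2 .$$

For a fixed $j$, the intervals $(t(u'),t(u)]$ are disjoint. Each is a disjoint union of at most $2p$ dyadic intervals, and the dyadic intervals are exactly the $(s,t]$ with $s\in I_t$. By Cauchy–Schwarz and (F1), the last sum is at most
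$$2p\sum_t\sum_{s\in I_t}\|\sqrt{q_t}-\sqrt{q_s}\|_2^2\le2p\sum_t\sum_{s\in I_t}\mathrm{KL}(q_t\|q_s).$$
Adding the bounds for the two players and applying Lemma 3.5 gives
$$\Theta=O\big(J\rho\delta^2+p(E_\pi+E_\sigma)\big)=O\big(\rho\,(J\delta^2+p^2\log k)\big).\qquad\blacksquare$$

### B.6 A Proof of Theorem 3.7

First let $\epsilon\le\rho^{-1/2}$, and run Algorithm 1. By Lemma 3.5, both $R_\pi/\Lambda$ and $R_\sigma/\Lambda$ are at most $2\epsilon/25$. Every query has the form $w_c+sx$ with $w_c\ge0$, $s\ge0$ and $x\in\Delta_k$, so Definition 3.1 permits it.

By Lemma 3.4, there are $O(np^2)$ calls of Algorithm 2 and $O(np^3)$ other iterations. Step sizes lie in $[\delta/4,M]$, so there are $O(p)$ scales. At a scale with $J$ calls, Lemmas 3.3 and 3.6 give
$$Q=O(M^2p^2\log k+J)=O(np+J).$$
Thus $\log(n(Q+1))=O(p)$, and this scale uses $O(np+Jp)$ iterations. Summing over the scales, the total is $O(np^3)$.

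Now $M^2\log k=W$, and minimality of $n$ gives $n\le200pW$. Hence $p=O(\log(W+2))$, and the total is $O(W\log^4(W+2))$.

Next let $\epsilon>\rho^{-1/2}$. We follow [10] and use equal weights. Update $\sigma_t$ by MWU for $n'=\lceil2\log k/\epsilon^2\rceil$ iterations against $\pi_t=\pi(2\epsilon^{-1}\log N\cdot\sigma_t)$. Entropy is at most $\log N$, so each $\pi_t$ is an $\epsilon/2$-best response. Hence $R_\pi/\Lambda\le\epsilon/2$. For losses in $[0,1]$, MWU with learning rate $\sqrt{8\log k/n'}$ has regret at most $\sqrt{n'\log k/2}$ [20, Theorem 2.2]. Hence $R_\sigma/\Lambda\le\epsilon/2$. Finally, $\epsilon>\rho^{-1/2}$ implies $\log k/\epsilon^2\le W$, so $n'=O(W)$. $\blacksquare$

### B.7 A Proof of Theorem 3.8

Take $W=cT/\log^4T$ for a small absolute constant $c>0$, and put $\epsilon=\log N\sqrt{\log k}\,/\,W^{3/2}$. If $\epsilon\ge1$, every pair has NashConv at most $\epsilon$. Otherwise, the solver of Theorem 3.7 uses at most $T$ iterations when $c$ is small enough. By the identity (9), its weighted averages satisfy $\mathrm{NashConv}(\bar\pi,\bar\sigma)\le\epsilon$. $\blacksquare$

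### B.8 A Proof of Proposition 3.9

We use the following result of Kornowski and Shamir [11, Theorem 5.1 and Section 6.1]. For every large $T'$ there are dimensions polynomial in $T'$ in which every deterministic algorithm making $T'$ two-sided matrix-vector queries has equilibrium gap at least $T'^{-3/2}/\mathrm{polylog}(T')$ on some zero-sum game with entries in $[-1,1]$.

Rescaling the entries to $[0,1]$ halves the gap. One iteration of Definition 3.1 is simulated by two products: compute $Uw$, form $\pi(w)$, and compute $U^\top\pi(w)$. The simulation also knows the output mixture explicitly. Taking $T'=2T$ proves the claim. $\blacksquare$

## Appendix C: Comparison of Convergence Rates

The table lists rates with logarithmic dependence on $N$ and $k$, omitting absolute constants.

| Method | Rate after $T$ iterations | Needs only Boltzmann responses and loss vectors |
|---|---|---|
| EPSRO [2] | $\sqrt{\log k/T}+\sqrt{\log N/T}$ | Yes |
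| MWU against (near-)best responses [10] | $\sqrt{\log k/T}$ | Yes |
| Smoothing, optimistic MWU [3, 4, 5] | $\sqrt{\log N\log k}\,/\,T$ | Yes |
| Karmarkar, O'Carroll and Sidford [7] | $\mathrm{polylog}(N,k,T)\,/\,T^{3/2}$ | No |
| **QPSRO (Theorem 3.8)** | $\log N\sqrt{\log k}\,\log^6T\,/\,T^{3/2}$ | **Yes** |
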